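# An Elementary Hardness Proof for Covering Episodes with Fault States

Claude

*Autonomous unpublished manuscript*

## Abstract

Littman, Ravi, Fenson, and Howard stated that covering a set of repair episodes with few fault states is equivalent to graph coloring, and that the optimum is hard to approximate to within a power of itself. We give a short proof whose only outside ingredient is the NP-completeness of 3SAT. It shows that, unless P = NP, for every fixed $\epsilon>0$ and every sufficiently large fixed $n$, no polynomial-time algorithm always finds a cover of size less than $n^\epsilon$ when the smallest cover has size $n$. The argument uses one induction and the pigeonhole principle in place of the PCP theorem.

## Introduction

A learner that has recorded many partial observations of a system may try to explain them with a few underlying states. Littman *et al.* (2004) considered this task for diagnosis and repair. Their Proposition says that it is equivalent to graph coloring. It adds that, for some $\epsilon>0$, a cover by fewer than $n^\epsilon$ states cannot be guaranteed in polynomial time unless P = NP, where $n$ is the size of the smallest cover. They sketch one direction of the equivalence and refer to Blum (1994) for the hardness of coloring.

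The difficulty lies in that reference. The bound is vacuous for $\epsilon\le1$, and at $n=3$ the hardness of 3-coloring gives it for $\epsilon\le\log_34$. A bound on approximation calls for an exponent above 1 that persists as $n$ grows. Lund and Yannakakis (1994) obtained such a gap from the PCP theorem. The simplest proof we know is that of Khanna, Linial, and Safra (2000), which also starts from the PCP theorem. The same foundation supports the larger gaps known for constant $n$ (Khot 2001; Huang 2013; Krokhin *et al.* 2023), including recent preprints on coloring 3-colorable graphs with any constant number of colors (Fei, Minzer, & Wang 2026; OpenAI 2026). The proofs we know that avoid it give only gaps linear in $n$ (Garey & Johnson 1976; Guruswami & Khanna 2004; Barto & Kozik 2022; Wrochna 2022).

This paper proves both directions of the equivalence, and proves the hardness for every exponent and all sufficiently large $n$. A single reduction leads from 3SAT to the final graph, and its analysis consists of three short lemmas, each proved here. It needs no proof composition, parallel repetition, Fourier analysis, or topology.

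## The Covering Problem

Covering episodes is a form of matrix completion, and its relation to coloring is known in that setting. One direction below appears in Ganian *et al.* (2018, Lemma 8). The other uses a standard partial matrix of a graph (Peeters 1996; Hardt *et al.* 2014), with one test per vertex where Littman *et al.* use one per edge.

### Covering Definition

Fix a finite set of test and repair actions. Costs and priors play no role in covering, so we need only the following notions:

- An *episode* is a partial map from actions to outcomes in $\{0,1\}$.
- A *fault state* is a total map of the same kind.
- A set of fault states *covers* a set $E$ of episodes if every episode in $E$ extends to one of these states.
- Two partial maps *conflict* if they differ at a point where both are defined.

Colorings are always proper, and $\chi(G)$ is the chromatic number of $G$.

**Proposition:** *(a) Finding a cover is equivalent to graph coloring. Instances of either problem can be translated into the other in polynomial time, so that covers of size at most $k$ and colorings with at most $k$ colors can be converted into each other in polynomial time.*

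*(b) Assume P $\ne$ NP. For every $\epsilon>0$ there is an $n_0$ such that, for each fixed integer $n\ge n_0$, no polynomial-time algorithm finds a cover of size less than $n^\epsilon$ for every set of episodes whose smallest cover has size $n$.*

Applied with exponent $1+\epsilon$, part (b) also rules out an approximation *ratio* below $n^\epsilon$.

### Equivalence with Graph Coloring

**Proof of (a):** The *conflict graph* of $E$ joins two episodes when they conflict. Given a cover, color each episode by a state that extends it. Conflicting episodes then receive different colors. Conversely, the episodes in a color class do not conflict, so their union is a partial map. Completing it with zeros gives a single state that covers the class.

It remains to realize any graph $G$ as a conflict graph. Take one test action per vertex and a single repair action. The episode $e_v$ has outcome 1 on the test of $v$ and outcome 0 on the tests of the neighbors of $v$. It runs no other tests and ends with a successful repair. Then $e_v$ and $e_z$ conflict exactly when $v$ and $z$ are adjacent. $\square$

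## The Reduction

Fix an integer $m\ge2$. From a formula $\varphi$ in conjunctive normal form, with one to three literals per clause, we construct in polynomial time a graph $G_\varphi$ such that

$$
\begin{aligned}
\chi(G_\varphi)&\le 16^m &&\text{if $\varphi$ is satisfiable,}\\
\chi(G_\varphi)&\ge 4^{m^2} &&\text{otherwise.}
\end{aligned}\tag{1}
$$

The construction uses words indexed by partial assignments, as in the long code (Bellare, Goldreich, & Sudan 1998). Its adjacency rule is that of the disjunctive graph product, used for coloring gaps by Feige and Kilian (1998). The step we believe to be new is to add a large alphabet of special symbols, and to keep only those tuples in which a satisfying assignment can read at most one of them.

### Graph Definition

Define the constants

$$q=4^m,\qquad \ell=q^m=4^{m^2},\qquad r=2q\ell,\qquad D=6^{m^2r^2}.$$

Let $\Sigma=\{1,2,3\}\cup Q$, where $Q$ consists of $q$ further symbols. Two words with the same set of positions are *opposed* if they differ at every position.

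A *window* is a set $W$ of at most $D$ variables of $\varphi$. Let $X_W$ be the set of truth assignments to $W$ that satisfy every clause whose variables all lie in $W$. If some $X_W$ is empty, then $\varphi$ is unsatisfiable, and we let $G_\varphi$ be a clique on $\ell$ vertices. From now on we assume that no $X_W$ is empty.

- A *table* is a pair $(W,w)$, where $W$ is a window and $w\in\Sigma^{X_W}$. It *marks* the assignments $\sigma\in X_W$ with $w(\sigma)\in Q$.
- A *vertex* of $G_\varphi$ is an $m$-tuple of tables such that, for all $i\ne j$, every assignment marked in slot $i$ conflicts with every assignment marked in slot $j$.
- Two vertices are *adjacent* if, in some slot, they have the same window and opposed words.

There are no loops, since no $X_W$ is empty. A formula with $N$ variables has at most $(N+1)^D(q+3)^{2^D}$ tables, so the construction takes polynomial time for fixed $m$.

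### Satisfiable Formulas

Let $x$ satisfy $\varphi$. Give the vertex $((W_1,w_1),\dots,(W_m,w_m))$ the color

$$\bigl(w_1(x|_{W_1}),\dots,w_m(x|_{W_m})\bigr)\in\Sigma^m.$$

The colors of two adjacent vertices differ in the slot that makes them adjacent. Restrictions of $x$ never conflict with each other, so each color has at most one entry in $Q$. The number of colors is therefore at most

$$3^m+mq\,3^{m-1}\le q\,(3+1)^m=16^m.$$

This proves the first line of (1).

## Unsatisfiable Formulas

Given a coloring, we will find, for each slot and window, a short list of positions on which the $q$ special symbols force $q$ different colors. Unsatisfiability will let us choose $m$ windows whose lists conflict. The special symbols can then be varied independently in all $m$ slots, forcing $q^m$ colors.

### Finding Short Lists

Austrin, Bhangale, and Potukuchi (2019), building on Dinur, Regev, and Smyth (2005), obtained short lists for hypergraph coloring from the positions where two words agree. We borrow that idea. The case $F=F'$ of the next lemma is a weak form of known bounds (Ahlswede & Khachatrian 1998; Frankl & Tokushige 1999). We prove it by a coordinate induction in the manner of Talagrand (1995). The *density* of $F\subseteq\{1,2,3\}^X$ is $|F|/3^{|X|}$.

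**Lemma 1:** *Let $X$ be a finite set and $t$ an integer, and let $F,F'\subseteq\{1,2,3\}^X$ have densities $\alpha,\beta$. If every word of $F$ agrees with every word of $F'$ in at least $t$ positions, then $\alpha\beta\le2^{-t}$.*

**Proof:** We use induction on $|X|$. If $X$ is empty, then $t\le0$ or $\alpha\beta=0$, and the bound holds.

Otherwise, split each family into three parts by the symbol at one position, and delete that position. Let $\alpha_a$ and $\beta_a$, for $a=1,2,3$, be the densities of the parts, and put $p_{ab}=2^t\alpha_a\beta_b$. By induction, $p_{ab}\le1$ for $a\ne b$, and $p_{aa}\le2$. Since $2^t\alpha\beta$ is the average of the nine numbers $p_{ab}$, it suffices to show that $p_{11}+p_{22}+p_{33}\le3$.

This is clear unless some $y=p_{aa}$ lies in $(1,2]$. In that case $y\,p_{bb}=p_{ab}\,p_{ba}\le1$ for each $b\ne a$, so the sum is at most $y+2/y\le3$. $\square$

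For $u\in\{1,2,3\}^X$, $L\subseteq X$, and $a\in Q$, let $u[L,a]$ be the word obtained from $u$ by writing $a$ at every position of $L$. The next proof classifies words by sets of colors, a device familiar from arc colorings (Harner & Entringer 1972).

**Lemma 2:** *Let $X$ be a finite set. Suppose each $w\in\Sigma^X$ is assigned a set $P(w)\subseteq\{1,\dots,\ell\}$, and opposed words are assigned disjoint sets. Then there are $u\in\{1,2,3\}^X$ and $L\subseteq X$ with $|L|\le r$ such that the sets $P(u[L,a])$, $a\in Q$, are pairwise disjoint.*

**Proof:** Define the *type* of $u\in\{1,2,3\}^X$ to be

$$\{(a,c)\in Q\times\{1,\dots,\ell\} : c\in P(u[K,a])\text{ for some }K\subseteq X\}.$$

There are at most $2^{q\ell}$ types, so the words of some type form a family of density at least $2^{-q\ell}$. By Lemma 1 with $t=2q\ell+1$, this family contains words $u,u'$, possibly equal, that agree in at most $2q\ell=r$ positions. Let $L$ be the set of positions where they agree.

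Take distinct $a,b\in Q$ and any $c\in P(u[L,b])$. Since $u'$ has the same type as $u$, we have $c\in P(u'[K,b])$ for some $K$. The words $u[L,a]$ and $u'[K,b]$ are opposed:

- On $L$, the first has the symbol $a$, which does not occur in the second.
- At a position $\sigma\notin L$, the first has $u(\sigma)$, which is neither $u'(\sigma)$ nor $b$.

Hence $c\notin P(u[L,a])$. $\square$

### Making the Lists Conflict

The last lemma is a variant of the combinatorial gap theorem of Barto and Kozik (2022). Its splitting step resembles Lemma 17 of Guruswami, Ren, and Sandeep (2023). Treating one pair of list entries at a time replaces the inductions and case distinctions of that paper with a single repeated step.

**Lemma 3:** *Let $\varphi$ be unsatisfiable. For each $i\in\{1,\dots,m\}$ and each window $W$, let $L_i(W)$ be a subset of $X_W$ of size at most $r$. Then there are windows $W_1,\dots,W_m$ such that, for all $i\ne j$, every member of $L_i(W_i)$ conflicts with every member of $L_j(W_j)$.*

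**Proof:** Call a family of windows *$b$-wide* if every set of at most $b$ variables is contained in one of its members. We use the following observation.

> Let $\mathcal F$ be $6b$-wide, where $b\ge1$, and let $C$ be a set of at most three variables. If the members of $\mathcal F$ containing $C$ are divided into at most three classes, then some class is $b$-wide.

If not, choose for each class a set of at most $b$ variables contained in none of its members. Together with $C$, these sets have at most $3b+3\le6b$ variables. Some member of $\mathcal F$ contains them all, and that member belongs to no class, a contradiction.

Pad each $L_i(W)$ to a list of exactly $r$ entries from $X_W$, allowing repetitions. Let $\mathcal F_1,\dots,\mathcal F_m$ each start as the family of all windows, which is $D$-wide. We shrink these families in rounds, with one round for each choice of slots $i<j$ and indices $g,h\in\{1,\dots,r\}$.

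In a given round, let $\sigma_W$ be entry $g$ of $L_i(W)$, and let $\tau_W$ be entry $h$ of $L_j(W)$. Suppose all the families are currently $6b$-wide. For each variable $v$, the observation with $C=\{v\}$ gives a truth value $x(v)$ such that

$$\mathcal B_v=\{W\in\mathcal F_j : v\in W,\ \tau_W(v)=x(v)\}$$

is $b$-wide. The resulting assignment $x$ falsifies some clause of $\varphi$. Let $C$ be the set of variables of that clause. If $W\in\mathcal F_i$ contains $C$, then $\sigma_W$ satisfies the clause, so it differs from $x$ at some variable of $C$. Classify these windows by the first such variable. The observation gives a $v\in C$ such that

$$\mathcal A_v=\{W\in\mathcal F_i : v\in W,\ \sigma_W(v)\ne x(v)\}$$

is $b$-wide. Replace $\mathcal F_i$ by $\mathcal A_v$ and $\mathcal F_j$ by $\mathcal B_v$. All the families are now $b$-wide, and $\sigma_W$ conflicts with $\tau_{W'}$ at $v$ whenever $W\in\mathcal F_i$ and $W'\in\mathcal F_j$. Further shrinking preserves this conflict.

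There are at most $m^2r^2$ rounds and $D=6^{m^2r^2}$, so the final families are 1-wide and hence nonempty. Choose any $W_i\in\mathcal F_i$ for each $i$. $\square$

### Counting Colors

Let $\varphi$ be unsatisfiable. We show that any coloring of $G_\varphi$ with colors from $\{1,\dots,\ell\}$ must use all of them.

For a slot $i$ and a window $W$, let $P_{i,W}(w)$ be the set of colors of the vertices that have the table $(W,w)$ in slot $i$. By the adjacency rule, opposed words receive disjoint sets. Lemma 2 applied to $P_{i,W}$ gives a word $u_i(W)$ and a set $L_i(W)$ of size at most $r$. Lemma 3 applied to these sets gives windows $W_1,\dots,W_m$. Write $u_i=u_i(W_i)$ and $L_i=L_i(W_i)$, and consider the $q^m$ tuples

$$\bigl((W_1,u_1[L_1,a_1]),\dots,(W_m,u_m[L_m,a_m])\bigr),\qquad (a_1,\dots,a_m)\in Q^m.$$

Slot $i$ marks exactly $L_i$, so each tuple is a vertex by Lemma 3. Suppose two of the tuples use different symbols $a_i\ne a_i'$ in some slot $i$. Their colors lie in $P_{i,W_i}(u_i[L_i,a_i])$ and $P_{i,W_i}(u_i[L_i,a_i'])$, which are disjoint by Lemma 2. Thus $q^m=\ell$ different colors occur. This proves the second line of (1).

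**Proof of (b):** Let $n$ be large enough that $m=\lfloor\log_{16}n\rfloor$ is at least $\max\{2,4\epsilon\}$. Then

$$16^m\le n\qquad\text{and}\qquad n^\epsilon<4^{2(m+1)\epsilon}\le4^{4m\epsilon}\le4^{m^2}.$$

Given $\varphi$, add a disjoint $n$-clique to $G_\varphi$ and convert the graph to a set of episodes by part (a). By (1), the smallest cover has size exactly $n$ if $\varphi$ is satisfiable, and size greater than $n^\epsilon$ otherwise.

Suppose an algorithm of the kind excluded in (b) exists. Run it on these episodes for its polynomial time bound, and accept exactly when it returns a valid cover of size less than $n^\epsilon$. This decides 3SAT in polynomial time. Since 3SAT is NP-complete (Karp 1972), it follows that P = NP. $\square$

## Conclusions

The hardness of covering comes from the difference between a sum and a product. A satisfying assignment reads a special symbol in at most one slot, so the number of colors it needs is linear in $q$. For an unsatisfiable formula, every coloring must distinguish special symbols in all $m$ slots at once, and needs $q^m$ colors.

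For $n=16^m$, the gap in (1) is $n$ versus $n^{(\log_2n)/8}$. This has the same form as the gap Khot (2001) obtained with PCP methods, and is weaker than the later coloring results cited in the introduction. The degree of the reduction's running time is very large, although constant for fixed $n$.

Like the Proposition of Littman *et al.*, our bound is measured against the size of the smallest cover. Hardness of a ratio polynomial in the *number of episodes* is a different statement, which we have not reproved. Part (a) transfers it from the coloring result of Lund and Yannakakis (1994), and hardness of that kind is known to imply a form of the PCP theorem (see Guruswami & Khanna 2004).
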